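# A Complexity Threshold at One Quarter for Resilient Design When All Components Can Fail

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system design is $k$-resilient if it can still be operated after any $k$ of its $n$ components fail. Pfetsch and Schmitt proved that deciding whether such a design exists is $\Sigma_3^P$-complete for binary linear systems in which every variable can fail. We ask how much of this hardness remains if one only has to distinguish systems with a $K$-resilient design from systems without a $k$-resilient one, where $K\ge k$. Fix $\varepsilon>0$, let $n^\varepsilon\le k\le n-n^\varepsilon$, and put $\gamma=(K-k)/(n-k)$. We prove that this problem is $\Sigma_3^P$-complete for $\gamma\le 1/4-\varepsilon$ and $\Pi_2^P$-complete for $1/4\le\gamma\le1-\varepsilon$. The upper bound follows from a tight rounding property of the resilience inequalities. The threshold disappears if non-failing and auxiliary variables are allowed. In that case, for all $1\le k\le K\le n$, the problem is equivalent to $\Sigma_3^P$-SAT with $\lfloor\log_2(\binom nk/\binom Kk)\rfloor$ universal variables, where one of the two reductions is randomized.

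**Keywords:** multi-level optimization, resilience, interdiction, polynomial hierarchy, hardness of approximation

## 1 Introduction

Planning a fault-tolerant system involves three consecutive decisions. A designer selects components, an adversary destroys some of them, and an operator has to run the system with the rest. Pfetsch and Schmitt [17] describe this by a set $\mathcal X$ of designs and a set $\tilde{\mathcal X}$ of operating states. In decision form, their model asks whether

$$
\exists (x,y)\in\mathcal X\quad \forall z\in\mathcal Z_k\quad \exists(\tilde x,\tilde y,\tilde u)\in\tilde{\mathcal X}:\qquad \tilde x\le x,\quad \tilde x\le \mathbb 1-z,\quad \tilde y\le y. \tag{1}
$$

The vector $x\in\{0,1\}^n$ selects components that can fail, $y\in\{0,1\}^m$ selects components that cannot, and $\tilde u$ contains auxiliary variables. The set $\mathcal Z_k$ consists of the binary vectors with at most $k$ ones. A cost bound can be included in $\mathcal X$.

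We distinguish two classes of instances.

1. In a *linear* instance, all variables are binary and both sets are given by systems of linear inequalities.
2. A *pure* instance is a linear instance without $y$, $\tilde y$, and $\tilde u$. Every variable is then exposed to failure.

The complexity result of [17, Lemma 2.3] is that (1) is $\Sigma_3^P$-hard for pure instances. Its reduction depends on an adversary that has exactly enough budget to choose one literal per variable. It therefore leaves open whether a safety margin helps. Suppose that a design withstanding $K$ failures exists, while we only require $k<K$. The goal of this paper is to find the margin at which the problem leaves the third level of the polynomial hierarchy.

### 1.1 Contribution and Outline

We study the problem of distinguishing instances with a $K$-resilient design from instances without a $k$-resilient one. Let $\varepsilon>0$ be fixed and $\gamma:=(K-k)/(n-k)$. Our results are the following.

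- For pure instances with $n^\varepsilon\le k\le n-n^\varepsilon$, the problem is $\Sigma_3^P$-complete if $\gamma\le1/4-\varepsilon$, even if $\mathcal X$ is given by one cardinality constraint. It is $\Pi_2^P$-complete if $1/4\le\gamma\le1-\varepsilon$ (Theorem 2.3). The result of [17] corresponds to $\gamma=0$.
- If $m=0$ and $\gamma\ge1/4$, then $n+1$ resilience inequalities for $K$ suffice to refute any instance without a $k$-resilient design. This also holds for nonlinear systems. For $\gamma\le1/4-\varepsilon$, a number exponential in $n-k$ can be necessary (Lemma 2.5 and Example 2.6).
- For linear instances and all $1\le k\le K\le n$, the problem is equivalent to $\Sigma_3^P$-SAT with $\lfloor\log_2 R\rfloor$ universal variables, where $R=\binom nk/\binom Kk$. The hardness reduction is deterministic and the converse one is randomized (Theorem 3.1).

For example, suppose that in the negative case no design withstands $n^{0.01}$ failures. For pure instances, the problem is $\Sigma_3^P$-complete if the positive case promises resilience against the loss of 24% of all components. It is $\Pi_2^P$-complete if the promise is 26%. For linear instances it remains $\Sigma_3^P$-complete at 99%.

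Sections 1.2 and 1.3 review earlier work and two formulations. Section 2 treats pure instances, with the upper bound in Section 2.2 and the lower bounds in Sections 2.3 and 2.4. Section 3 deals with non-failing components, and Section 4 lists the remaining cases.

### 1.2 Literature Overview

Goerigk, Lendl, and Wulf [6] build on the reduction of [17] to prove $\Sigma_3^P$-hardness of several two-stage robust problems. Grüne and Wulf [9, 10] and Grüne, Johannes, Orlin, and Wulf [8] give meta-theorems that lift NP-completeness to interdiction, protection, and adjustable robust problems. Fortification games are classified by Boggio Tomasaz et al. [2], and robust integer programs by Poss et al. [19]. These completeness results concern exact problems, which in our setting means $K=k$.

Closest to our lower bounds is the work of Umans [22], sharpened by Ta-Shma, Umans, and Zuckerman [21]. They use dispersers to prove $\Sigma_2^P$-hardness of approximation within $n^{1-\varepsilon}$ for problems such as finding a minimum weight word accepted by a monotone nondeterministic circuit. Our encoding of the adversary's choice follows their idea, and our $\Pi_2^P$-hardness result can be seen as a version of theirs without auxiliary variables. Mossel and Umans [16] found a threshold of a similar kind for the VC dimension: approximation within a factor below 2 is $\Sigma_3^P$-hard, while the factor 2 is attainable in AM. To our knowledge, no such threshold was known for resilient design.

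Several of our tools are borrowed. The constant $1/4$ comes from a Plotkin-type averaging argument and is familiar from codes for the Z-channel; see Polyanskii and Zhang [18]. Combining the minimax theorem with Carathéodory's theorem is standard in robust optimization; see [6]. We use the small-bias code of Alon et al. [1] and the extractors of Guruswami, Umans, and Vadhan [11]. Storing data in cells that may be stuck goes back to Kuznetsov and Tsybakov [13].

Decoding along a randomly labeled prefix tree is used in group testing by Cheraghchi and Nakos [4] and by Price and Scarlett [20]. Letting an existential quantifier supply good random bits is the device of Lautemann [14].

### 1.3 Standard Formulations

We identify binary vectors with their supports, write $|x|=\mathbb 1^\top x$, and take logarithms to base 2.

The *scenario formulation* of (1) contains one copy of $\tilde{\mathcal X}$ for each failure scenario. It is a single-level program with $\binom nk$ copies.

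The second formulation stays in the space of designs. For $m=0$, let

$$
\mathbb F:=\{\alpha\in\{0,1\}^n:\ \alpha^\top\tilde x\ge1\ \text{ for all }(\tilde x,\tilde u)\in\tilde{\mathcal X}\}.
$$

By [17, Lemma 2.4], a design $x$ withstands every scenario in $\mathcal Z_k$ if and only if it satisfies the *resilience inequalities*

$$
\alpha^\top x\ge k+1\qquad\forall\alpha\in\mathbb F. \tag{2}
$$

## 2 Resilience with a Gap

**Definition 2.1** ([17]). A design $(x,y)$ is *$k$-resilient* if every $z\in\mathcal Z_k$ has a *response*, that is, a point $(\tilde x,\tilde y,\tilde u)\in\tilde{\mathcal X}$ with $\tilde x\le x$, $\tilde x\le\mathbb 1-z$, and $\tilde y\le y$. A scenario without a response is *fatal*.

### 2.1 Complexity

An instance of $\Sigma_3^P$-SAT is a sentence

$$
\Phi=\exists u^1\,\forall u^2\,\exists u^3\ \varphi(u^1,u^2,u^3)
$$

with $\varphi$ in conjunctive normal form. Deciding its truth is $\Sigma_3^P$-complete, and it is $\Pi_2^P$-complete if the block $u^1$ is absent [23].

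**Definition 2.2.** Let $k=k(n)$ and $K=K(n)$ be integer functions, computable in time polynomial in $n$, with $0\le k\le K\le n$. The input of *(GapRES)* is a pure instance. It is *positive* if some design in $\mathcal X$ is $K$-resilient, and *negative* if no design in $\mathcal X$ is $k$-resilient. The task is to distinguish these two cases. The same problem for linear instances is called *(GapRES⁺)*.

As usual, a gap problem belongs to a class if some language in that class contains all positive and no negative instances.

**Theorem 2.3.** *Fix $\varepsilon>0$, suppose that $n^\varepsilon\le k\le n-n^\varepsilon$ for all large $n$, and let $\gamma=(K-k)/(n-k)$.*

*(a) If $\gamma\le1/4-\varepsilon$ for all large $n$, then (GapRES) is $\Sigma_3^P$-complete. This remains true if $\mathcal X=\{x:|x|\le b\}$ for some integer $b$.*

*(b) If $1/4\le\gamma\le1-\varepsilon$ for all large $n$, then (GapRES) is $\Pi_2^P$-complete.*

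The proof is completed at the end of Section 2.4. Informally, the operator sees the design only through its surviving components. Below the threshold, these still identify one of exponentially many designs. Above it, the first level can no longer transmit its choice.

### 2.2 Rounding the Reformulation

In this subsection $m=0$, and the sets $\mathcal X$ and $\tilde{\mathcal X}$ may be described by arbitrary constraints. Note that $\gamma\ge1/4$ is equivalent to $K\ge(n+3k)/4$.

**Lemma 2.4.** *Let $\bar x$ be a convex combination of designs, none of which is $k$-resilient. Then some $\bar\alpha\in\operatorname{conv}(\mathbb F)$ satisfies $\bar\alpha^\top\bar x\le(n+3k)/4$.*

*Proof.* Write $\bar x=\sum_j\mu_jx^j$. For each $j$, choose a fatal scenario $z^j\le x^j$ with $|z^j|\le k$. No operating state satisfies $\tilde x\le x^j-z^j$, so $\alpha^j:=\mathbb 1-x^j+z^j$ belongs to $\mathbb F$. Put $\bar z:=\sum_j\mu_jz^j$ and $\bar\alpha:=\sum_j\mu_j\alpha^j=\mathbb 1-\bar x+\bar z$. Since $0\le\bar z_i\le1$, we obtain

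$$
\bar\alpha^\top\bar x=\sum_{i=1}^n\bar x_i(1+\bar z_i-\bar x_i)\le\sum_{i=1}^n\frac{(1+\bar z_i)^2}{4}\le\sum_{i=1}^n\frac{1+3\bar z_i}{4}\le\frac{n+3k}{4}.\qquad\square
$$

**Lemma 2.5.** *Let $K\ge(n+3k)/4$. If no design in $\mathcal X$ is $k$-resilient, then there is a list of at most $n+1$ vectors $\alpha\in\mathbb F$ such that every $x\in\mathcal X$ violates one of the inequalities $\alpha^\top x\ge K+1$. Consequently, (GapRES) belongs to $\Pi_2^P$ for such $k$ and $K$.*

*Proof.* If $\mathcal X$ is empty, take the empty list. Otherwise $\mathbb F$ is nonempty, and Lemma 2.4 and the minimax theorem give

$$
\min_{\bar\alpha\in\operatorname{conv}(\mathbb F)}\ \max_{x\in\mathcal X}\ \bar\alpha^\top x=\max_{\bar x\in\operatorname{conv}(\mathcal X)}\ \min_{\bar\alpha\in\operatorname{conv}(\mathbb F)}\ \bar\alpha^\top\bar x\le K.
$$

By Carathéodory's theorem, a minimizer $\bar\alpha$ on the left is a convex combination of at most $n+1$ elements of $\mathbb F$. For each $x\in\mathcal X$, one of them satisfies $\alpha^\top x\le K$.

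For pure instances, the existence of such a list is a $\Sigma_2^P$ property: one guesses the list and checks it against all $\tilde x\in\tilde{\mathcal X}$ and all $x\in\mathcal X$. Negative instances have this property. Positive instances do not, by (2) applied with $K$. □

**Remark 1.** The argument also produces designs. Consider a pure instance with linear integer costs that has a $K$-resilient design, and let $K\ge(n+3k)/4$. Let $\mathcal X_B$ be the set of designs of cost at most $B$, and put

$$
P_B:=\{\bar x\in\operatorname{conv}(\mathcal X_B):\ \alpha^\top\bar x\ge K+1\ \ \forall\alpha\in\mathbb F\}.
$$

A $\Sigma_2^P$ oracle allows linear optimization over $\mathcal X_B$ and over $\mathbb F$. By the equivalence of optimization and separation [7, Chapter 6], we can find the least $B$ with $P_B\ne\emptyset$ by binary search, and write a point of $P_B$ as a convex combination of at most $n+1$ designs in $\mathcal X_B$. One of these is $k$-resilient by Lemma 2.4, and the oracle identifies it. Thus polynomial time with a $\Sigma_2^P$ oracle yields a $k$-resilient design that costs no more than the cheapest $K$-resilient one.

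The next example shows that the constant in both lemmas cannot be improved.

**Example 2.6.** Let $n=k+2r$ and $\mathcal X=\{x:|x|\le k+r\}$. The system operates if it has one of the first $k$ components or more than $r$ of the others:

$$
(r+1)\sum_{i\le k}\tilde x_i+\sum_{i>k}\tilde x_i\ge r+1 .
$$

No design is $k$-resilient. The set $\mathbb F$ consists of the sets that contain the first $k$ components and at least $r$ others. The point $\bar x\in\operatorname{conv}(\mathcal X)$ with $k$ leading ones and all other entries $1/2$ therefore satisfies $\alpha^\top\bar x\ge k+r/2=(n+3k)/4$ for all $\alpha\in\mathbb F$.

Now let $\gamma\le1/4-\varepsilon$, so that $K\le k+r/2-2\varepsilon r$. Build the first $k$ components and a uniformly random set of $r$ others. By Hoeffding's inequality for sampling without replacement [12], a fixed inequality $\alpha^\top x\ge K+1$ is violated with probability at most $e^{-8\varepsilon^2r}$. Hence at least $e^{4\varepsilon^2(n-k)}$ inequalities are needed to exclude all designs.

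### 2.3 Elimination of Auxiliary Variables

Our reduction needs auxiliary variables, but a pure instance has none. Replicating each of them $K+1$ times is too expensive when $K$ is linear in $n$. We store them in the surviving components instead.

A *rule system* has variables $\tilde x\in\{0,1\}^n$ and *words* $v_1,\dots,v_M\in\{0,\dots,n-1\}$. Each *rule* has the form

$$
\text{if } v_j=a \text{ for each of at most three listed pairs }(j,a),\text{ then } d^\top\tilde x\ge d_0,
$$

where $d\in\{0,\pm1\}^n$ and $d_0$ is an integer with $|d_0|\le n$. The conclusion $0\ge1$ can be used to forbid a combination of values.

**Lemma 2.7.** *Fix $\eta\in(0,1)$ and let $n$ be large. Given a rule system with $1\le M\le n/\log^2n$ words, one can construct in polynomial time a linear system in $\tilde x$ alone whose solution set $\tilde{\mathcal X}\subseteq\{0,1\}^n$ has the following properties.*

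*(i) Every $\tilde x\in\tilde{\mathcal X}$ extends to a solution $(\tilde x,v)$ of the rules.*

*(ii) Every $S\subseteq[n]$ with $|S|\ge\eta n$ has a subset $S'$ with $|S'|\ge|S|-\eta n$ such that the following holds. For each $v$ there is an $\tilde x$ with $S'\subseteq\tilde x\subseteq S$ that lies in $\tilde{\mathcal X}$ whenever $(\tilde x,v)$ satisfies the rules.*

*Proof.* Let $w:=\lceil\log(n+1)\rceil$ and $g:=\lceil4/\eta\rceil$. A *cell* consists of $g$ components and a *register* of $3wg$ cells. Split $[n]$ into numbered registers, leaving fewer than $3wg^2$ components over. A register has $2^{3wg^2}=n^{O(1)}$ binary patterns.

Consider a pattern in which exactly $3w$ cells are nonzero and each of them contains one or two ones. Reading a cell with a single one as the bit 0, and a cell with two ones as the bit 1, we get three $w$-bit numbers $(j,a,\rho)$. We call the pattern a *record* with address $j$, value $a$, and pointer $\rho$ if $j\in[M]$, $a<n$, and $\rho$ is the number of a register. The set $\tilde{\mathcal X}$ is defined by three conditions.

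(R1) Some register is nonzero, and the first nonzero register holds a record with address 1.

(R2) If a register holds a record $(j,a,\rho)$ with $j<M$, then register $\rho$ holds a record with address $j+1$.

(R3) If every pair $(j,a)$ listed in a rule occurs as the address and value of the record in some register, then the conclusion of that rule holds.

Each condition is a conjunction of polynomially many implications of the form "if at most three given registers show given patterns, then $d^\top\tilde x\ge d_0$". For the second part of (R1), we state that a nonzero pattern other than a record with address 1 implies a one in an earlier register. For (R2), we forbid the offending pairs of patterns. Such an implication is equivalent to

$$
d^\top\tilde x+2n\,\Delta(\tilde x)\ge d_0,
$$

where $\Delta$ is the sum of the Hamming distances to the given patterns. Since $\Delta$ is affine on binary vectors, we obtain a linear system of polynomial size.

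For (i), start at the first nonzero register and follow the pointers. This visits records with addresses $1,\dots,M$. Let $v_j$ be the value of the $j$th one. By (R3), $(\tilde x,v)$ satisfies every rule.

For (ii), call a register *rich* if it contains more than $6wg$ elements of $S$. The other registers together contain at most $2n/g\le\eta n/2$ elements of $S$. Hence there are at least $\eta n/(6wg^2)-1\ge M$ rich registers. Reserve the first $M$ of them, and let $S'$ consist of the elements of $S$ in the remaining rich registers. Then

$$
|S\setminus S'|\le\eta n/2+(M+1)\,3wg^2\le\eta n .
$$

A rich register has at least $3w$ cells with two or more elements of $S$, because otherwise it would contain at most $3w\cdot g+3wg$ elements. Thus any triple $(j,a,\rho)$ can be written into it using only elements of $S$.

Given $v$, write into the $j$th reserved register a record with address $j$, value $v_j$, and a pointer to the next reserved register. The last pointer is arbitrary. Outside the reserved registers, let $\tilde x$ agree with $S'$. Every other nonzero register then has more than $6w$ ones, so it holds no record. Conditions (R1) and (R2) hold by construction, and (R3) holds if $(\tilde x,v)$ satisfies the rules. □

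### 2.4 The Reduction

We use the following result of Guruswami, Umans, and Vadhan [11, Theorem 1.5]. Fix $\beta,\eta'\in(0,1)$. For all positive integers $\ell\le N'$, there is a map

$$
E:\{0,1\}^{N'}\times[D]\to\{0,1\}^{\lceil(1-\beta)\ell\rceil}
$$

with this property: if $p$ is uniform on any set of at least $2^\ell$ strings and $s$ is uniform on $[D]$, then $E(p,s)$ is within statistical distance $\eta'$ of the uniform distribution. Both $D$ and the time to evaluate $E$ are bounded by a polynomial in $N'$ that depends only on $\beta$ and $\eta'$.

**Lemma 2.8.** *For every $\varepsilon\in(0,1/4]$ there is a $\delta>0$ such that the following holds for all large $n$. Given a sentence $\Phi$ of size at most $n^\delta$, one can construct in time polynomial in $n$ a pure instance with $n$ components such that:*

*(a) $\mathcal X=\{x:|x|\le n/2\}$. If $\Phi$ is true, some design is $\lfloor(1/4-\varepsilon)n\rfloor$-resilient. If $\Phi$ is false, no design is $\lfloor n^\varepsilon\rfloor$-resilient.*

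*(b) If the block $u^1$ is absent, the same can be achieved with $\mathcal X=\{0,1\}^n$ and with $1-\varepsilon$ in place of $1/4-\varepsilon$.*

*Proof.* Put $\eta:=\varepsilon/3$ and $N:=\lceil n^\delta\rceil$, where $\delta$ is fixed below. After adding unused variables, each block of $\Phi$ that is present has $N$ variables.

*Encoding the first level.* This step is needed only for (a). Let $Q$ be a power of two with $N^2\le Q<2N^2$. For $u\in\{0,1\}^N$, let $P_u(X):=\sum_iu_iX^{i-1}$, viewed as a polynomial over $\mathrm{GF}(Q)$. Following [1], form the $2Q^2$ bits

$$
\langle P_u(\xi),\zeta\rangle+\omega \pmod 2,\qquad \xi,\zeta\in\mathrm{GF}(Q),\ \omega\in\{0,1\},
$$

where the inner product refers to binary representations. Repeat this string $\lfloor n/(2Q^2)\rfloor$ times and append zeros to obtain $c(u)\in\{0,1\}^n$. Then $n/2-Q^2\le|c(u)|\le n/2$.

Let $\sigma(u)$ equal $2c(u)-\mathbb 1$, except that it is zero on the appended coordinates. For $u\ne u'$, averaging over $\zeta$ shows that only the roots $\xi$ of $P_u-P_{u'}$ contribute to $\sigma(u)^\top\sigma(u')$. There are fewer than $N$ roots, so $\sigma(u)^\top\sigma(u')\le nN/Q\le n/N$.

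Put $\theta:=\lceil(1/4+\eta)n\rceil$, and call $u$ a *candidate* for a design $x$ if $c(u)^\top x\ge\theta$. If $|x|\le n/2$, every candidate satisfies $\sigma(u)^\top x\ge2\theta-n/2\ge2\eta n$. If there are $J\geq 1$ candidates, the Cauchy–Schwarz inequality, applied to $x$ and the sum of their vectors $\sigma(u)$, gives

$$
(2\eta nJ)^2\le n\,(Jn+J^2n/N).
$$

Thus $4\eta^2\le1/J+1/N$. For large $n$ it follows that

$$
\text{every design with }|x|\le n/2\text{ has at most }\eta^{-2}\text{ candidates.} \tag{3}
$$

*Encoding the second level.* A *prefix* is a binary string $p$ of length at most $N$. We represent it by $p10\cdots0\in\{0,1\}^{N+1}$. Let $L=2^\ell$ be the least power of two with $L\ge n^{1-\varepsilon/4}$. Take the map $E$ for $N'=N+1$, $\beta=\varepsilon/4$, and $\eta'=\eta/4$, and identify its range with $[q]$. Then

$$
n^{1-\varepsilon/2}\le q\le L\le2n^{1-\varepsilon/4}.
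$$

Partition $[n]$ into groups $G_1,\dots,G_q$ of size at most $2n/q\le2n^{\varepsilon/2}$. For $U\subseteq[q]$, call a prefix $p$ *hidden from $U$* if $E(p,s)\notin U$ for all $s\in[D]$. The property of $E$ implies that

$$
\text{if }|U|\ge\eta q/2,\text{ then fewer than }L\text{ prefixes are hidden from }U. \tag{4}
$$

*The third level.* Read the assignments $u^2$ as the integers $0,\dots,2^N-1$. Those with prefix $p$ form an interval $I(p)$. Besides $\tilde x$, the operator chooses $u^1$ and $L$ entries $(p_j,s_j,u^3_j,e_j)$ with $e_j\in\{0,\dots,q\}$, subject to the following conditions.

(C1) We have $\min I(p_1)=0$, $\max I(p_L)=2^N-1$, and $\min I(p_{j+1})\le\max I(p_j)+1$ for $j<L$.

(C2) For each $j$, either $e_j=E(p_j,s_j)$, or else $e_j=0$, $p_j$ has length $N$, and $\varphi(u^1,p_j,u^3_j)=1$.

(C3) If $e_j\ne0$, then $\tilde x$ contains a component of $G_{e_j}$.

(C4) In case (a) only: $\tilde x\le c(u^1)$ and $|\tilde x|\ge\theta$.

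Condition (C1) implies that the intervals $I(p_j)$ cover all assignments.

A Boolean circuit of fan-in two and size $L\cdot N^{O(1)}$ checks (C1) and (C2) and computes the $2Q^2$ bits from which $c(u^1)$ is built. Introduce one word for each input bit, each gate, and each number $e_j$. Rules with conclusion $0\ge1$ exclude values out of range, incorrect gates, a rejecting output, and any disagreement between $e_j$ and one of its bits. Condition (C3) consists of the rules "if $e_j=e$, then $\sum_{i\in G_e}\tilde x_i\ge1$" for $e\in[q]$. Condition (C4) consists of the rule $\mathbb 1^\top\tilde x\ge\theta$ and rules that force $\tilde x_i=0$ when coordinate $i$ of $c(u^1)$ is zero.

There is a constant $C$, depending only on $\varepsilon$, such that the number of words is $M\le LN^C$ and such that $Q^2\le N^C$ and $(N+1)D\le N^C$. Choose $\delta:=\varepsilon/(10C)$. For large $n$ we get $N^C\le n^{\varepsilon/8}$, and hence $M\le n/\log^2n$. We let $\tilde{\mathcal X}$ be the set provided by Lemma 2.7.

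*True sentences.* In case (a), let $u^1$ be a winning assignment and build $x=c(u^1)$. In case (b), build $x=\mathbb 1$. Let $S$ be the set of components of $x$ that survive a scenario of the permitted size, and take $S'$ from Lemma 2.7(ii). In case (a),

$$
|S'|\ge(n/2-Q^2)-(1/4-3\eta)n-\eta n\ge\theta .
$$

In case (b), $|S'|\ge2\eta n$. In both cases, the set $U$ of indices of the groups that meet $S'$ has size at least $\eta q/2$.

Start with the empty prefix. As long as some current prefix of length less than $N$ is hidden from $U$, replace it by its two extensions. By (4), this ends with at most $L$ prefixes, and their intervals partition all assignments. Sort them and repeat the last one to obtain $p_1,\dots,p_L$.

If $p_j$ is not hidden, choose $s_j$ with $e_j:=E(p_j,s_j)\in U$. Otherwise $p_j$ has length $N$, and we put $e_j:=0$ and choose $u_j^3$ with $\varphi(u^1,p_j,u^3_j)=1$. These choices determine the words $v$. Every $\tilde x$ with $S'\subseteq\tilde x\subseteq S$ satisfies (C1)–(C4) together with $v$. By Lemma 2.7(ii), one such $\tilde x$ is a response.

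*False sentences.* Let $x\in\mathcal X$. In case (b), regard the empty assignment as the only candidate. For each candidate $u^1$, fix an assignment $u^2$ for which no $u^3$ satisfies $\varphi$. Destroy all groups $G_{E(p,s)}$ where $p$ is a prefix of one of these assignments and $s\in[D]$. By (3), the number of failures is at most

$$
\eta^{-2}(N+1)D\cdot2n^{\varepsilon/2}\le n^\varepsilon .
$$

Suppose that $\tilde x$ is a response. By Lemma 2.7(i), it extends to a solution of (C1)–(C4). The assignment $u^1$ in this solution is a candidate; in case (a) this follows from (C4) and $\tilde x\le x$. By (C1), some $p_j$ is a prefix of the assignment $u^2$ fixed for this candidate. The choice of $u^2$ rules out $e_j=0$, so $e_j=E(p_j,s_j)$. By (C3), $\tilde x$ uses a destroyed component, which is a contradiction. □

It remains to move from very small $k$ to general $k$.

*Proof of Theorem 2.3.* Membership in $\Sigma_3^P$ follows from (1). Membership in $\Pi_2^P$ in case (b) follows from Lemma 2.5, since instances with bounded $n$ can be solved by enumeration.

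For hardness we may assume $\varepsilon\le1/4$. Let $\delta$ be the constant of Lemma 2.8 for $\varepsilon/2$. Given $\Phi$, without the block $u^1$ in case (b), choose a sufficiently large $n$, polynomial in the size of $\Phi$, such that this size is at most $n^{\varepsilon\delta}$. Put

$$
k_0:=\lfloor(n-k)^\varepsilon\rfloor,\qquad r:=k-k_0\ge0,\qquad n':=n-r .
$$

Then $n^\varepsilon\le n-k\le n'\le2(n-k)$. For large $n$,

$$
\lfloor(n')^{\varepsilon/2}\rfloor\le k_0\qquad\text{and}\qquad K-r=\gamma(n-k)+k_0\le(\gamma+\varepsilon/2)\,n'. \tag{5}
$$

Apply Lemma 2.8 with $n'$ and $\varepsilon/2$. We call the result the *core* and write its design constraint as $|x|\le b'$, where $b'=\lfloor n'/2\rfloor$ in case (a) and $b'=n'$ in case (b). By (5), the core has a $(K-r)$-resilient design if $\Phi$ is true, and no $k_0$-resilient design if $\Phi$ is false.

Add $r$ *spare* components, any one of which suffices to operate the system. This is expressed by adding a large multiple of their sum to the left side of each inequality $d^\top\tilde x+2n'\Delta(\tilde x)\ge d_0$ of the core. Let the design constraint be $|x|\le b'+r$.

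If $\Phi$ is true, build the resilient core design and all spares. A scenario with at most $K$ failures either leaves a spare intact or destroys at most $K-r$ core components. In both cases there is a response.

If $\Phi$ is false, consider a design with $r-j$ spares. It has at most $b'+j$ core components. Destroy its spares and at most $j$ core components, so that at most $b'$ remain. A further $k_0$ failures are then fatal. The total is at most $r+k_0=k$. □

## 3 Systems with Non-Failing Components

The variables $y$ give the designer a way to reach the operator that the adversary cannot disturb. The complexity is then governed by

$$
R:=\binom nk\Big/\binom Kk ,
$$

the counting lower bound on the number of $K$-sets needed to cover all $k$-subsets of $[n]$. Part (b) of the next theorem is a succinct version of the random covering argument; see Erdős and Spencer [5]. Part (a) shows that this argument cannot be improved by even one universal variable without improving $\Sigma_3^P$-SAT itself.

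**Theorem 3.1.** *Let $1\le k\le K\le n$ be arbitrary integers and $N:=\lfloor\log R\rfloor$.*

*(a) Given $n$, $k$, $K$, and a sentence $\Phi$ with at most $N$ universal variables, one can construct a linear instance with exactly $n$ components that can fail, which is positive if $\Phi$ is true and negative otherwise. The construction is deterministic and takes time polynomial in $n$ and the size of $\Phi$.*

*(b) Given $k$, $K$, and a linear instance with $n$ components that can fail, one can construct in randomized polynomial time a sentence $\Phi$ with $N$ universal variables. It is true if the instance is positive. If the instance is negative, it is false with probability at least $1-2^{-n}$.*

*Proof.* Let $Q=2^s$, where $s\ge2n+2$ is the least number of the form $2\cdot3^a$. The field $\mathrm{GF}(Q)$ is explicit, since $X^s+X^{s/2}+1$ is irreducible over $\mathrm{GF}(2)$ for such $s$ [15]. We identify its elements with $0,\dots,Q-1$. Note that $N\le n$ and $Q\ge2n^2$.

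*(a)* We may assume that there are exactly $N$ universal variables. For $0\le i\le k$, put $R_i:=\binom ni/\binom Ki$ and $N_i:=\lfloor\log R_i\rfloor$. Then

$$
R_i/R_{i-1}=(n-i+1)/(K-i+1)\in[1,n].
$$

Consider the tree whose nodes on level $i$ are the pairs $(i,p)$ with $p\in\{0,1\}^{N_i}$. The parent of a node is obtained by truncating $p$ to length $N_{i-1}$. The leaves correspond to the assignments $u^2$. For $j\le i$, a node on level $j$ has

$$
2^{N_i-N_j}\le2R_i/R_j \tag{6}
$$

descendants on level $i$. In particular, it has at most $2n$ children. We identify the node $(i,p)$ with the field element $i2^N+p$, reading $p$ as an integer.

Put $t:=2n$. A polynomial $h$ over $\mathrm{GF}(Q)$ of degree less than $tk$ labels the non-root nodes by components as follows. For a node $v$ on level $i$, list in increasing order the $n-i+1$ components that are not labels of proper ancestors of $v$. The label of $v$ is the one in position $h(v)\bmod(n-i+1)$, counting from zero. For a $K$-set $T\subseteq[n]$, call $v$ *live* if all labels on the path from the root to $v$, including that of $v$, lie in $T$.

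We claim that there is an $h$ such that, for every $K$-set $T$, each level has at most $16nk$ live nodes.

Fix $T$ and choose $h$ uniformly at random. Its values at any $tk$ nodes are independent and uniform. Let $A$ be a subtree that contains the root and at most $tk$ other nodes, and reveal its labels from the top down. Given that all earlier labels lie in $T$, the label of a node on level $i$ lies in $T$ with probability at most

$$
\pi_i:=\Big(1+\frac nQ\Big)\frac{K-i+1}{n-i+1}.
$$

So all nodes of $A$ are live with probability at most $W(A)$, the product of the numbers $\pi_{\mathrm{level}(v)}$ over the non-root nodes $v\in A$. Since $(1+n/Q)^k\le2$, we have

$$
\pi_{j+1}\cdots\pi_i\le2R_j/R_i. \tag{7}
$$

Let $Z_i$ be the number of live nodes on level $i$. Then $\mathbb E[Z_i^t]\le\sum W(A)$, where the sum runs over all $t$-tuples of nodes on level $i$ and $A$ is the union of their root paths.

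We bound this sum one node at a time. Suppose that fewer than $t$ paths have been chosen. Their union, including the root, has at most $tk$ nodes. Classify the next node by its deepest ancestor in this union, which may be the node itself. If that ancestor is on level $j$, there are at most $2R_i/R_j$ choices by (6), and each multiplies $W$ by at most $2R_j/R_i$ by (7). Each step therefore contributes a factor of at most $4tk$, and

$$
\mathbb E[Z_i^t]\le(4tk)^t .
$$

Markov's inequality gives $\Pr[Z_i>8tk]\le2^{-t}$. A union bound over $k$ levels and at most $2^n$ sets $T$ leaves a failure probability of at most $k2^{-n}<1$. This proves the claim.

We now define the instance. The set $\mathcal X$ requires $x=\mathbb 1$ and $y=(y',y'')$ with $y'+y''=\mathbb 1$. The vector $y'$ encodes an assignment $u^1$ and the coefficients of a polynomial $h$. The set $\tilde{\mathcal X}$ requires $\tilde y'+\tilde y''=\mathbb 1$, so that $\tilde y\le y$ forces $\tilde y=y$. It also requires $|\tilde x|=n-K$ and that the following test accepts.

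The test takes $T$ to be the complement of $\tilde x$ and computes the live nodes level by level. It rejects if some level has more than $16nk$ of them. For each live leaf $u^2$, it reads an assignment $u^3$ from $\tilde u$ and checks that $\varphi(u^1,u^2,u^3)=1$. This test has a circuit of polynomial size, which we express by linear inequalities using further variables in $\tilde u$.

If $\Phi$ is true, the designer chooses a winning $u^1$ and a polynomial $h$ as in the claim. Given at most $K$ failures, the operator extends them to a $K$-set $T$, takes $\tilde x$ to be its complement, and supplies the assignments $u^3$. Thus the design is $K$-resilient.

If $\Phi$ is false, take any design $(u^1,h)$ and an assignment $u^2$ for which no $u^3$ satisfies $\varphi$. Destroy the $k$ labels on the path to $u^2$. In any response, $T$ contains these labels, so $u^2$ is live and the test rejects. Hence no design is $k$-resilient.

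*(b)* Choose $2n$ independent uniformly random affine maps $h_j$ on $\mathrm{GF}(Q)$. For $a\in\{0,1\}^{N+3}$, viewed as a field element, let $T_{j,a}$ be the $K$-set with lexicographic rank $h_j(a)\bmod\binom nK$. This set is computable in polynomial time.

Since $Q\ge\binom nK$, each $K$-set occurs with probability at least $1/(2\binom nK)$. A fixed $k$-set is thus contained in $T_{j,a}$ with probability at least

$$
\binom{n-k}{K-k}\Big/\Big(2\binom nK\Big)=\frac1{2R}.
$$

For fixed $j$, these events are pairwise independent, and there are $2^{N+3}>4R$ of them. By Chebyshev's inequality, none of them occurs with probability at most $1/2$. Therefore, with probability at least $1-\binom nk2^{-2n}\ge1-2^{-n}$, every $k$-set is contained in some $T_{j,a}$.

Let $\Phi$ state the following: there is a design in $\mathcal X$ such that, for all $a'\in\{0,1\}^N$, there are responses to the $16n$ scenarios $T_{j,a}$ in which $a$ extends $a'$. The variables needed to reach conjunctive normal form are added to the last block. A $K$-resilient design makes $\Phi$ true. Conversely, if all $k$-sets are covered, any design that makes $\Phi$ true is $k$-resilient. □

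**Corollary 3.2.** *(GapRES⁺) is $\Sigma_3^P$-complete whenever $\log R\ge n^{\delta}$ for some fixed $\delta>0$ and all large $n$. In particular, it is $\Sigma_3^P$-complete under the assumptions of Theorem 2.3(b).*

*Proof.* The first statement follows from (1) and Theorem 3.1(a). For the second, write

$$
R=\prod_{i=1}^k\Big(1+\frac{n-K}{K-k+i}\Big).
$$

If $\gamma\le1-\varepsilon$, each factor with $i\le n-k$ is at least $1+\varepsilon/2$. There are $\min\{k,n-k\}\ge n^\varepsilon$ such factors. □

**Remark 2.** The proof of Theorem 3.1(b) shows that a scenario formulation with at most $16nR$ scenarios solves the gap problem. The scenarios depend only on $n$, $k$, and $K$.

The exponent of $R$ is optimal under the non-uniform nondeterministic strong exponential time hypothesis of Carmosino et al. [3]. To see this, fix $0<\lambda\le\kappa<1$ and let $k=\lfloor\lambda n\rfloor$ and $K=\lfloor\kappa n\rfloor$. Suppose that an algorithm, possibly non-uniform, transforms linear instances into single-level binary linear programs that are feasible for positive and infeasible for negative instances. Suppose also that it runs in time $R^{1-\varepsilon}$ times a polynomial in the input size.

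Given a formula in $N$ variables, choose the least $n$ with $k\ge1$ and $R\ge2^N$. Then $n=O(N)$ and $R\le2^NN^{O(1)}$, because $R$ grows exponentially and changes by a factor of at most $(n+1)^4$ from $n$ to $n+1$. Applying Theorem 3.1(a) and guessing a feasible point would recognize tautologies by nondeterministic circuits of size $2^{(1-\varepsilon)N}$ times a polynomial. The hypothesis excludes this.

## 4 Conclusion

For pure instances with $n^\varepsilon\le k\le n-n^\varepsilon$, resilient design stays $\Sigma_3^P$-complete for every constant relative gap below $1/4$, and it is $\Pi_2^P$-complete for every constant relative gap in $[1/4,1)$. The same constant determines when the continuous relaxation of the resilience inequalities can be rounded. With non-failing and auxiliary variables the threshold disappears, and $\binom nk/\binom Kk$ measures how many universal choices the failures can express.

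For pure instances, we have not determined the exact complexity when $\gamma$ tends to $1/4$ from below or to $1$. The instances of Lemma 2.8 have a number of constraints whose polynomial degree depends on $\varepsilon$, so the lower bounds do not apply directly to particular water, gas, or truss models. It also remains open whether the reduction in Theorem 3.1(b) can be made deterministic without adding universal variables.

## References

[1] N. Alon, O. Goldreich, J. Håstad, and R. Peralta. Simple constructions of almost $k$-wise independent random variables. *Random Structures & Algorithms*, 3(3):289–304, 1992.

[2] A. Boggio Tomasaz, M. Carvalho, R. Cordone, and P. Hosteins. On the completeness of several fortification-interdiction games in the polynomial hierarchy. arXiv:2406.01756, 2024.

[3] M. L. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *Proc. ITCS*, 2016.

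[4] M. Cheraghchi and V. Nakos. Combinatorial group testing and sparse recovery schemes with near-optimal decoding time. In *Proc. FOCS*, 2020. arXiv:2006.08420.

[5] P. Erdős and J. Spencer. *Probabilistic Methods in Combinatorics*. Academic Press, 1974.

[6] M. Goerigk, S. Lendl, and L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011, 2022.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] C. Grüne, B. Johannes, J. B. Orlin, and L. Wulf. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350, 2026.

[9] C. Grüne and L. Wulf. Completeness in the polynomial hierarchy for many natural problems in bilevel and robust optimization. In *Proc. IPCO*, pages 256–269, 2025.

[10] C. Grüne and L. Wulf. The complexity of blocking all solutions. arXiv:2502.05348, 2025.

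[11] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[12] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[13] A. V. Kuznetsov and B. S. Tsybakov. Coding in a memory with defective cells. *Problemy Peredachi Informatsii*, 10(2):52–60, 1974.

[14] C. Lautemann. BPP and the polynomial hierarchy. *Information Processing Letters*, 17(4):215–217, 1983.

[15] J. H. van Lint. *Introduction to Coding Theory*. Springer, third edition, 1999.

[16] E. Mossel and C. Umans. On the complexity of approximating the VC dimension. *Journal of Computer and System Sciences*, 65(4):660–671, 2002.

[17] M. E. Pfetsch and A. Schmitt. A generic optimization framework for resilient systems. *Optimization Methods and Software*, 2023. Lemma numbers refer to the preprint of May 27, 2021.

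[18] N. Polyanskii and Y. Zhang. Codes for the Z-channel. *IEEE Transactions on Information Theory*, 69, 2023.

[19] M. Poss, J. Kurtz, M. Goerigk, and D. Henke. The complexity landscape of robust (integer) linear programming. arXiv:2608.21574, 2026.

[20] E. Price and J. Scarlett. A fast binary splitting approach to non-adaptive group testing. arXiv:2006.10268, 2020.

[21] A. Ta-Shma, C. Umans, and D. Zuckerman. Lossless condensers, unbalanced expanders, and extractors. *Combinatorica*, 27(2):213–240, 2007.

[22] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proc. FOCS*, pages 465–474, 1999.

[23] C. Wrathall. Complete sets and the polynomial-time hierarchy. *Theoretical Computer Science*, 3(1):23–33, 1976.
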